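# How Far Slater's Condition Can Be Weakened in Stochastic One-Sector Growth Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which shock distributions guarantee a Lagrange multiplier in $L_1$ in the bounded one-sector growth model with output $\theta_t f(k_t)$, i.i.d. shocks, and utility finite at zero consumption. Morand and Reffett (2015) obtain such a price system under Slater's condition, which here reads $f'(0)\min\theta>1$. We show that this inequality is sharp when utility may depend on the shock, as in their model, and the shock has infinite support. For every discount factor and every value of $f'(0)$ violating it, a Baire generic economy has no multiplier, not even a finitely additive one.

When utility does not depend on the shock, the harmonic mean replaces the minimum. Multipliers generically fail to exist if $E[1/\theta]\ge f'(0)$. If $E[1/\theta]<f'(0)$, every smooth, strictly concave economy with infinite marginal utility at zero has a price system, provided that either $f'(0)=\infty$, or $1/\theta$ has a moment of order above one and the discount factor exceeds a bound independent of the utility function. For Cobb-Douglas and similar technologies, the exact condition is that $1/\theta$ lie in $L_1$ if utility may depend on the shock, and in weak $L_1$ if it may not.

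## 1 Introduction

A multiplier for the resource constraints of a stochastic growth model is a system of Arrow-Debreu prices when it is integrable over states and summable over dates. Since Bewley (1972) and Prescott and Lucas (1972), such prices have usually been obtained in two stages. An interiority hypothesis yields a continuous linear functional on $L_\infty$, and continuity hypotheses then dispose of its purely finitely additive part. Rockafellar and Wets (1976) study that part in stochastic programs. Dechert (1982) and LeVan and Saglam (2004) eliminate it in $l^\infty$, and Morand and Reffett (2015) extend their argument to $L_\infty$ and apply it, in their Section 4.2, to stochastic one-sector growth.

In that application the interiority hypothesis is Slater's condition. It requires a small capital stock to more than reproduce itself under the worst shock. It therefore fails whenever productivity can come arbitrarily close to zero, and whenever small stocks face any risk of loss, however remote. This paper examines how much of the condition is needed.

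The growth literature offers related results. Zilcha (1976) and Papageorgiou (1994) support optimal programs by prices period by period. Mirman and Zilcha (1976) show that shadow prices can be unbounded, and Mitra and Roy (2012) relate the possibility of arbitrarily low consumption to risk aversion near zero. Stachurski (2002), Nishimura and Stachurski (2005) and Kamihigashi (2007) use inverse moments of the shock, or of the marginal product, to prove stability. Mitra and Roy (2022) give a condition for the conservation of capital which depends on risk aversion. To our knowledge, no necessary and sufficient condition for prices to be summable for all utility functions has been given.

We study the model with output $\theta_tf(k_t)$, bounded i.i.d. shocks, and utility finite at zero. Each entry below is necessary and sufficient for all regular economies (Assumption 1) of the stated class to have a price system. When it fails, a generic economy of the class has no multiplier of any kind.

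| Technologies | Utility $u(c,s)$ | Utility $u(c)$ |
|---|---|---|
| All $f$ with $f'(0)=A<\infty$ | $\sup(1/\theta)<A$ (a) | $E[1/\theta]<A$ (b) |
| All $f$ with $f'(0)=\infty$ | $1/\theta$ bounded (a) | $E[1/\theta]<\infty$ |
| Any one $f$ whose capital share stays away from 0 and 1 near $k=0$ | $E[1/\theta]<\infty$ | $P(\theta\le x)=O(x)$ |

(a) Necessity assumes that the shock $s$ has infinite support. (b) Sufficiency assumes that $E[\theta^{-q}]<\infty$ for some $q>1$, and that the discount factor exceeds a bound depending only on $A$ and the law of $\theta$. All other assertions hold at every discount factor.

Section 2 reduces the existence of a multiplier to the finiteness of the marginal value of a perpetual gift. Section 3 proves the main result, the two entries marked (a), which are precisely Slater's condition. Section 4 proves the other entries, shows that patience cannot be dropped from (b), and gives examples. Section 5 collects auxiliary facts.

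Two of the sufficiency statements are included only for completeness. Sufficiency in (a) is the existence result of Morand and Reffett. Sufficiency of $E[1/\theta]<\infty$ in the second row follows from an Euler equation argument of the kind used by Stachurski (2002).

## 2 Stochastic Growth Programs

The shocks $s_0,s_1,\dots$ are i.i.d. with law $\mu$, whose support $Z\subset\mathbb R$ is compact, and they generate the filtration $\{\mathcal F_t\}$. Productivity is $\theta_t=\theta(s_t)$, where $\theta:Z\to[0,1]$ is continuous and positive $\mu$-almost everywhere. We write $\underline\theta=\min_Z\theta$, and fix $\beta\in(0,1)$ and $k_0\in(0,1]$. The primitives range over the following sets.

(a) $\mathcal U$ is the set of continuous $u:\mathbb R_+\times Z\to\mathbb R_+$ that are concave and nondecreasing in the first argument, with $u(0,s)=0$. Its members that do not depend on $s$ form $\mathcal U_0$.

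(b) For $A\in(0,\infty]$, $\mathcal T_A$ is the set of continuous, concave, nondecreasing $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$, $f(1)\le1$ and $f'(0)\le A$.

These sets are completely metrizable under uniform convergence on compact sets. An *economy* is a pair $(u,f)$. Primes denote right derivatives in the first argument, and $C$ denotes a positive constant which may change from line to line.

**Assumption 1.** *The functions $f$ and $u(\cdot,s)$ are strictly concave and differentiable on $(0,\infty)$, and $u'(0,s)=\infty$, for all $s\in Z$.*

An economy, or either of its components, is *regular* if it satisfies this assumption.

Let $L_\infty$ be the space of uniformly essentially bounded adapted processes. A *plan* is a pair of nonnegative processes $\{c_t\},\{k_{t+1}\}$ in $L_\infty$, so that $c_t$ and $k_{t+1}$ are $\mathcal F_t$-measurable. The program is:

$$\max\ U(c)=E\sum_{t=0}^\infty\beta^tu(c_t,s_t),\qquad \phi_t(c,k)=c_t+k_{t+1}-\theta_tf(k_t)\le0. \tag{1}$$

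Along a feasible plan, output $y_t=\theta_tf(k_t)$ is at most one.

Let $(c^*,k^*)$ solve (1). A *valuation* is an element $\Lambda\ge0$ of the norm dual of $L_\infty$ such that:

$$U(c)-\langle\Lambda,\phi(c,k)\rangle\le U(c^*)\quad\text{for all plans }(c,k).$$

Complementary slackness follows on taking $(c,k)=(c^*,k^*)$. A valuation is a *price system* if $\langle\Lambda,z\rangle=\sum_tE[p_tz_t]$ for an adapted $p\ge0$ with $\sum_tEp_t<\infty$. Morand and Reffett also attach multipliers to the sign constraints. The resource component of such a multiplier is a valuation in our sense, so our non-existence results apply to their formulation.

**Condition 1 (Slater).** *Some plan satisfies $\phi_t\le-e$ for some $e>0$ and all $t$.*

This is equivalent to $f'(0)\underline\theta>1$, with the convention $\infty\cdot0=0$. If the inequality holds, keep capital at a level $k\le k_0$ with $\underline\theta f(k)>k$, and consume $(\underline\theta f(k)-k)/2$. If it fails, independence of the shocks shows that a plan with slack $e$ would satisfy $\operatorname{ess\,inf}k_{t+1}\le\operatorname{ess\,inf}k_t-e$ for all $t$, which is impossible.

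### 2.1 Existence of a price system

The value $V$ of output and the value $W$ of saved capital are concave, vanish at zero, and satisfy:

$$V(y,s)=\max_{0\le k\le y}\{u(y-k,s)+W(k)\},\qquad W(k)=\beta E\,V(\theta(s)f(k),s). \tag{2}$$

In a regular economy the optimal policies $c(y,s)$ and $k(y,s)$ are positive and nondecreasing in $y>0$, and:

$$V'(y,s)=u'(c(y,s),s)=W'(k(y,s)),\qquad W'(k)=\beta f'(k)E[\theta V'(\theta f(k),s)] \tag{3}$$

(see Section 5.1). With $\bar V=\max_su(1,s)/(1-\beta)$, concavity gives:

$$V'(y,s)\le\bar V/y\quad\text{for }0<y\le1. \tag{4}$$

For any economy, let $J(e)$ be the supremum of $U(c+e)$ over feasible plans. This is the value of (1) when the consumer receives a gift of $e$ at every date. Define:

$$\Delta=\sup_{0<e\le1}\frac{J(e)-J(0)}{e},\qquad \Pi=\sum_{t=0}^\infty\beta^tE\,u'(c_t^*,s_t).$$

Since $J(e)\ge U(c^*+e)$, monotone convergence gives $\Delta\ge\Pi$ in every economy, regular or not.

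**Proposition 1.** *In a regular economy the following are equivalent: (i) a price system exists; (ii) a valuation exists; (iii) $\Delta<\infty$; (iv) $\Pi<\infty$. They hold whenever $\sum_t\beta^tE[1/y_t]<\infty$ along the optimal plan.*

*Proof.* Clearly (i) implies (ii), and (iii) implies (iv). If $(c,k)$ is feasible then $\phi(c+e,k)\le e$. A valuation therefore gives $J(e)\le J(0)+e\langle\Lambda,1\rangle$, so (ii) implies (iii).

Assume (iv) and set $p_t=\beta^tu'(c_t^*,s_t)$. The constraints bind at the optimum, so concavity of $f$ gives, for every plan:

$$\phi_t(c,k)\ge(c_t-c_t^*)+(k_{t+1}-k_{t+1}^*)-\theta_tf'(k_t^*)(k_t-k_t^*).$$

By (3), $E[p_{t+1}\theta_{t+1}f'(k_{t+1}^*)\mid\mathcal F_t]=p_t$. Multiply the inequality by $p_t$, take expectations and sum. The series converge absolutely and the capital terms cancel. Hence:

$$\sum_tE[p_t\phi_t(c,k)]\ge\sum_tE[p_t(c_t-c_t^*)]\ge U(c)-U(c^*),$$

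which is (i). The last assertion follows from (3) and (4). □

### 2.2 Generic non-existence of valuations

Let $\mathcal E$ be one of the spaces $\mathcal U\times\mathcal T_A$, $\mathcal U_0\times\mathcal T_A$, $\mathcal U\times\{f\}$ and $\mathcal U_0\times\{f\}$, where in the last two $f$ is a fixed regular technology.

**Definition 1.** Valuations *generically fail to exist* in $\mathcal E$ if some dense $G_\delta$ subset of $\mathcal E$ consists of regular economies which have no valuation and which, in the first two cases, satisfy $f'(0)=A$.

We shall exhibit economies in which every plan either sacrifices welfare or risks very low consumption. For $\eta>0$ let:

$$D(\eta)=\inf\Big\{J(0)-U(c)+\sum_t\beta^tP(c_t\le\eta)\ :\ (c,k)\text{ feasible}\Big\}.$$

**Definition 2.** An economy is *fragile* if $\limsup_{\eta\downarrow0}D(\eta)/\eta=\infty$.

**Proposition 2.** *If $\{\Delta>N\}$ is dense in $\mathcal E$ for every $N$, valuations generically fail to exist in $\mathcal E$. This is the case if fragile economies are dense in $\mathcal E$.*

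*Proof.* By Lemma 3 in Section 5.2, each $J(e)$ is continuous on $\mathcal E$, so $\{\Delta>N\}$ is open. By the same lemma, the regular economies with the required value of $f'(0)$ contain a dense $G_\delta$. Baire's theorem and Proposition 1 give the first assertion.

Let $(u,f)$ be fragile, $0<\delta\le1$ and $0<\eta\le1/2$. Add $v(c)=\delta\min\{c/(2\eta),1\}$ to $u$, and let $\tilde J$ refer to the new economy. A gift of $2\eta$ saturates $v$, while $v(c)\le\delta/2$ for $c\le\eta$. Therefore:

$$\tilde J(2\eta)\ge J(0)+\frac{\delta}{1-\beta},\qquad \tilde J(0)\le J(0)+\frac{\delta}{1-\beta}-\frac\delta2D(\eta).$$

Thus $\Delta(u+v,f)\ge\delta D(\eta)/(4\eta)$, which exceeds $N$ for suitable $\eta$. Since $0\le v\le\delta$ and $\delta$ is arbitrary, $(u,f)$ lies in the closure of $\{\Delta>N\}$. □

## 3 Necessity of Slater's Condition

### 3.1 Rare needs and bad harvests

Bad harvests alone may be far too unlikely to make an economy fragile. We combine them with a state of urgent need, in which the planner prefers to consume nearly everything. If that state has probability $\varepsilon$ and utility in it behaves like $c^{1-\gamma}$ with $0<\gamma<1$, the fraction of output saved is at most of order $\varepsilon^{1/\gamma}$. Along a run of such states, capital therefore falls much faster than probability. This gain pays for the improbability of a subsequent run of bad harvests.

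**Lemma 1.** *Let $f'(0)=a\in(0,\infty)$, and let $r\in(0,1)$ satisfy $\pi=P(a\theta\le r)>0$. Let $B\subset Z$ have measure $\varepsilon>0$, and let $\alpha\in(0,1)$, $\gamma=1-\alpha$ and $\delta,\kappa>0$. Suppose that:*

*(i) $u(c,s)-\delta c^\alpha$ is nondecreasing in $c$ for each $s\in B$;*

*(ii) $W(k)\le\kappa\delta k^\alpha$ for all sufficiently small $k$;*

*(iii) for some $\sigma>0$ and some integer $K\ge1$, with $\tau=a\sigma$:*

$$\alpha\sigma^\gamma>\kappa,\qquad \beta\varepsilon>r^K\tau^\gamma,\qquad \beta\varepsilon(\beta\pi)^K>\tau. \tag{5}$$

*Then $(u,f)$ is fragile.*

*Proof.* Fix a feasible plan and let $G_t=V(y_t,s_t)-u(c_t,s_t)-W(k_{t+1})$. By (2), $G_t\ge0$ and:

$$J(0)-U(c)=\sum_t\beta^tEG_t. \tag{6}$$

Choose $T$ so that (ii) holds on $[0,ar^T]$, and put $b_j=r^T\tau^j$. This sequence decreases, since $\tau<1$ by (5). Let $\Omega_n$ be the event that $a\theta_t\le r$ for $t<T$ and $s_t\in B$ for $T\le t<T+n$. It has probability $\pi^T\varepsilon^n$, and $k_T\le b_0$ on it. We split $\Omega_n$ in two.

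Suppose first that $k_{T+n}>b_n$. Then there is a date $t=T+j$, with $0\le j<n$, such that $k_t\le b_j$ and $k:=k_{t+1}>b_{j+1}$. At that date $y_t\le ab_j$, so $\sigma y_t<k\le ar^T$. Using $V(y_t,s_t)\ge u(y_t,s_t)$, (i) and (ii):

$$G_t\ge\delta\big[y_t^\alpha-(y_t-k)^\alpha-\kappa k^\alpha\big]\ge\delta k^\alpha\big[\alpha(k/y_t)^\gamma-\kappa\big]\ge g\,b_n^\alpha,$$

where $g=\delta(\alpha\sigma^\gamma-\kappa)>0$. Hence $\sum_t\beta^tG_t\ge\beta^{T+n}gb_n^\alpha$ on this part of $\Omega_n$.

The other part, where $k_{T+n}\le b_n$, belongs to $\mathcal F_{T+n-1}$. Conditionally on it, the next $Kn$ shocks all satisfy $a\theta_t\le r$ with probability $\pi^{Kn}$. In that case consumption at date $T+n+Kn-1$ is at most $\eta_n=r^{Kn}b_n$.

The plan was arbitrary, so (6) and these two estimates give:

$$D(\eta_n)\ge(\beta\pi)^T(\beta\varepsilon)^n\min\{gb_n^\alpha,(\beta\pi)^{Kn}\}.$$

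Consequently, for a constant $C$ independent of $n$:

$$\frac{D(\eta_n)}{\eta_n}\ge\frac1C\min\left\{\Big(\frac{\beta\varepsilon}{r^K\tau^\gamma}\Big)^n,\Big(\frac{\beta\varepsilon(\beta\pi)^K}{r^K\tau}\Big)^n\right\}.$$

Both ratios exceed one by (5), and $\eta_n\to0$. □

We also record that a utility function with bounded slope is negligible near zero. Let $f'(0)=a\in(0,\infty)$, and write:

$$R=a\theta,\qquad m(\alpha)=\beta E[R^\alpha].$$

The function $m$ is continuous on $[0,1]$, with $m(0)=\beta<1$. The number $W(k)$ is the supremum of $E\sum_{t\ge1}\beta^tu(c_t,s_t)$ over feasible continuations from $k_1=k$. For $k\le1$ these satisfy:

$$c_t\le\min\{1,\,kR_1\cdots R_t\}. \tag{7}$$

Suppose that $u_0(c,s)\le Cc$, $\alpha\in(0,1)$ and $m(\alpha)<1$. Choose $\alpha'\in(\alpha,1)$ with $m(\alpha')<1$. Then, uniformly over feasible continuations:

$$E\sum_{t\ge1}\beta^tu_0(c_t,s_t)\le Ck^{\alpha'}\sum_{t\ge1}m(\alpha')^t=o(k^\alpha)\quad\text{as }k\downarrow0. \tag{8}$$

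### 3.2 Main result

**Theorem 1.** *Let $\beta\in(0,1)$ and $A\in(0,\infty]$.*

*(i) If $A\underline\theta>1$, every regular economy with $f'(0)=A$ has a price system.*

*(ii) If $A\underline\theta\le1$ and $Z$ is infinite, valuations generically fail to exist in $\mathcal U\times\mathcal T_A$.*

*(iii) If $Z$ is infinite and $f$ is any regular technology with $f'(0)<\infty$ and $f'(0)\underline\theta<1$, valuations generically fail to exist in $\mathcal U\times\{f\}$.*

*Proof.* (i) Some feasible plan has constant consumption $e_0\in(0,1]$. For $e\le e_0$, mix it with weight $e/e_0$ into any feasible plan $(c,k)$. The resulting consumption is at least $(1-e/e_0)(c+e)$, so $J(0)\ge(1-e/e_0)J(e)$. Hence $\Delta\le J(1)/e_0$, and Proposition 1 applies.

(ii) and (iii). Take any $f$ with $f'(0)=a\in(0,\infty)$ and $a\underline\theta<1$, and any $u_0\in\mathcal U$ with $u_0(c,s)\le Cc$. By Lemma 3, such pairs are dense in the spaces considered. By Proposition 2, it suffices to find fragile economies $(u,f)$ with $u$ arbitrarily close to $u_0$.

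Fix $r\in(a\underline\theta,1)$, so that $\pi=P(a\theta\le r)>0$. Fix $\alpha\in(0,1)$ with $m(\alpha)<1$, and let $\gamma=1-\alpha$. Since the support $Z$ is infinite, it contains closed sets $B$ of arbitrarily small positive measure $\varepsilon$. For each of them there is a continuous $\chi:Z\to[0,1]$ which equals one on $B$ and has $E\chi\le2\varepsilon$. Put:

$$u(c,s)=u_0(c,s)+\delta\chi(s)c^\alpha.$$

Hypothesis (i) of Lemma 1 holds. By (7), (8) and independence:

$$W(k)\le\frac{2\beta a^\alpha}{1-m(\alpha)}\,\varepsilon\delta k^\alpha+o(k^\alpha).$$

Thus hypothesis (ii) holds with $\kappa=C_1\varepsilon$, where $C_1=3\beta a^\alpha/(1-m(\alpha))$.

Define $\sigma$ by $\alpha\sigma^\gamma=2\kappa$, which gives the first inequality in (5). Then $\tau^\gamma=C_2\varepsilon$, where $C_2=2a^\gamma C_1/\alpha$ does not depend on $\varepsilon$. Choose $K$ with $C_2r^K<\beta$, which gives the second inequality for every $\varepsilon$. The third reads:

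$$\beta(\beta\pi)^K\varepsilon>(C_2\varepsilon)^{1/\gamma},$$

and holds for small $\varepsilon$ because $1/\gamma>1$. For such a set $B$, the economy $(u,f)$ is fragile for every $\delta>0$. □

*Remark.* The proof uses only that $\pi$ is positive. No positive bound on the probability of a loss, and no moment condition on $1/\theta$ compatible with the failure of Condition 1, can therefore replace that condition.

## 4 Special Cases and Examples

Condition 1 can be relaxed once preferences or technologies are restricted. We consider one restriction of each kind.

### 4.1 Utility independent of the shock

In this subsection $u\in\mathcal U_0$, and we drop $s$ from $V$ and from the policies.

#### 4.1.1 Non-existence

The next lemma shows that near zero the planner saves as in the linear isoelastic model of Levhari and Srinivasan (1969). Mitra and Roy (2022) give related estimates for more general preferences.

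**Lemma 2.** *Let $f'(0)=a\in(0,\infty)$ and $u(c)=u_0(c)+\delta c^\alpha$, where $u_0\in\mathcal U_0$, $u_0(c)\le Cc$, $\delta>0$, $\alpha=1-\gamma\in(0,1)$ and $m=m(\alpha)<1$. Put $\sigma_*=m^{1/\gamma}$ and $\kappa_*=m(1-\sigma_*)^{-\gamma}$. Then:*

$$\lim_{k\downarrow0}\frac{W(k)}{\delta k^\alpha}=\kappa_*,\qquad\lim_{y\downarrow0}\frac{k(y)}y=\sigma_*.$$

*Proof.* The function $h(z)=(1-z)^\alpha+\kappa_*z^\alpha$ has on $[0,1]$ the unique maximizer $\sigma_*$, and $m\,h(\sigma_*)=\kappa_*$. Thus $\kappa_*k^\alpha$ solves the equation for $W$ in (2) for the economy $(c^\alpha,ak)$. By induction on the horizon, it bounds the value of every feasible continuation in that economy. Since $f(k)\le ak$, (8) gives $W(k)\le\delta\kappa_*k^\alpha+o(k^\alpha)$.

Conversely, under the constant saving rate $\sigma_*$ we have $c_t/k\to(1-\sigma_*)\sigma_*^{t-1}R_1\cdots R_t$ as $k\downarrow0$. By Fatou's lemma and $m\sigma_*^\alpha=\sigma_*$:

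$$\liminf_{k\downarrow0}\frac{W(k)}{\delta k^\alpha}\ge(1-\sigma_*)^\alpha\sum_{t\ge1}m^t\sigma_*^{\alpha(t-1)}=\kappa_*.$$

It follows that $y^{-\alpha}[u((1-z)y)+W(zy)]\to\delta h(z)$ uniformly on $[0,1]$, so the maximizers $k(y)/y$ converge to $\sigma_*$. □

**Theorem 2.** *Let $\beta\in(0,1)$ and $A\in(0,\infty]$. Valuations generically fail to exist in $\mathcal U_0\times\mathcal T_A$ in each of the following cases:*

*(i) $E[1/\theta]\ge A$, both sides being allowed to be infinite;*

*(ii) $A\underline\theta\le1$ and $\beta AE[\theta]\le1$.*

*Proof.* By Lemma 3, the pairs $(u_0,f)$ with $u_0(c)\le Cc$ and $f'(0)=a\in(0,A)$ are dense. Fix one, and let $u=u_0+\delta c^\alpha$ and $\gamma=1-\alpha$. By Proposition 2, it suffices to choose $\alpha$ so that, for every $\delta>0$, the economy $(u,f)$ is fragile or has $\Delta=\infty$.

(i) Here $E[1/R]>1$. By Fatou's lemma we may take $\alpha$ so small that $m(\alpha)<1$ and $E[R^{-\gamma}]>E[R^\alpha]$. The latter inequality says that $\beta\sigma_*^{-\gamma}E[R^{-\gamma}]>1$. Along the optimal plan $y_{t+1}\le R_{t+1}k(y_t)$. Lemma 2 therefore provides $\rho>1$ and $\hat y>0$ such that $\beta E[y_{t+1}^{-\gamma}\mid\mathcal F_t]\ge\rho y_t^{-\gamma}$ whenever $y_t\le\hat y$. In all cases:

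$$\beta E[y_{t+1}^{-\gamma}\mid\mathcal F_t]\ge\rho\,(y_t^{-\gamma}-\hat y^{-\gamma}).$$

Since $P(R<1)>0$, there are a date $T$ and an event $\Omega\in\mathcal F_T$ of positive probability on which $y_T^{-\gamma}\ge\rho\hat y^{-\gamma}/(\rho-1)$. Let $Q_t=E[y_t^{-\gamma}\mid\Omega]$. By induction $\beta Q_{t+1}\ge Q_t$ for $t\ge T$, so $\sum_t\beta^tQ_t=\infty$. As $u'(c_t^*)\ge\alpha\delta y_t^{-\gamma}$, we obtain $\Delta\ge\Pi=\infty$.

(ii) Here $a\underline\theta<1$ and $\beta E[R]<1$. We apply Lemma 1 with $B=Z$ and $\varepsilon=1$. Fix $r\in(a\underline\theta,1)$, an integer $K$ with $r^K<\beta$, and numbers $\beta E[R]<\kappa<\zeta<1$. Put $\sigma=\zeta^{1/\gamma}$.

As $\gamma\downarrow0$, both $m(\alpha)$ and $\kappa_*$ tend to $\beta E[R]$, so Lemma 2 yields hypothesis (ii) of Lemma 1 for small $\gamma$. Moreover $\alpha\sigma^\gamma\to\zeta$, $\tau^\gamma\to\zeta$ and $\tau\to0$. Hence (5) holds for small $\gamma$, and the economy is fragile. □

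#### 4.1.2 Existence

When $f'(0)$ is finite, the difficulty is that we place no restriction on risk aversion, so the planner may consume a sizeable share of output at arbitrarily low output levels. We show that for a patient planner such levels are sparse on a logarithmic scale. We then build a Lyapunov function that grows essentially only away from them.

**Theorem 3.** *Suppose that $E[1/\theta]<A$.*

*(i) If $A=\infty$, then for every $\beta\in(0,1)$, every regular economy with $u\in\mathcal U_0$ and $f'(0)=\infty$ has a price system.*

*(ii) If $A<\infty$ and $E[\theta^{-q}]<\infty$ for some $q>1$, there is $\beta_0<1$, depending only on $A$ and the law of $\theta$, such that for $\beta\in(\beta_0,1)$ every regular economy with $u\in\mathcal U_0$ and $f'(0)=A$ has a price system.*

*Proof.* (i) By Theorem 1(i) we may assume $\underline\theta=0$. Put $\tau=1/(2E[1/\theta])$ and $h=E[\theta 1_{\{\theta\le\tau\}}]>0$. If $\tau f(k(y))\le y$, then (3) gives $V'(y)\ge\beta f'(y)hV'(y)$, which is impossible for small $y$. Since $k(\cdot)$ is positive and nondecreasing, $1/f(k(y))\le\tau/y+C$ for all $y>0$. Thus $E[1/y_{t+1}]\le\frac12E[1/y_t]+C$, and Proposition 1 applies.

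(ii) Let $R=A\theta$, $\xi=-\log R$ and $H=\log A$. From $E[1/R]<1$ we get $H>0$, $E\xi<0$, $E\xi^2<\infty$ and $\lambda:=\frac12\log E[R]>0$. Note that $\xi\ge-H$. Decreasing $q>1$ if necessary, choose $\eta\in(0,1)$ with:

$$E[((1-\eta)^2R)^{-q}]\le1.$$

Put $M=E[((1-\eta)\theta)^{-q}]>1$, $\eta'=\eta/A$, and:

$$L=(1-\beta)^{-1/2},\qquad\omega=\frac{4L\log(1/\beta)}{\eta'\lambda},\qquad\kappa=\frac{1-\beta}{2M}.$$

As $\beta\uparrow1$, both $\omega$ and $L^{-1}\log(1/\kappa)$ tend to zero. We can therefore choose $\beta_0$ so that, for $\beta>\beta_0$:

$$\beta\ge1-\eta,\quad\beta^2E[R]\ge e^\lambda,\quad L\ge H,\quad\omega<1,\quad q-\frac{\log(1/\kappa)}L\ge\frac1{1-\omega}. \tag{9}$$

Fix such a $\beta$ and a regular economy. From now on, constants $C$ may depend on both.

*Step 1: An integrated Euler inequality.* Choose $\hat x\ge0$ with $f'(e^{-\hat x})\ge\beta A$. For $y\le e^{-\hat x}$, (3), (9), $f(k)\le Ak$ and $R\le A$ give:

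$$V'(y)\ge\beta^2E[RV'(Rk(y))]\ge e^\lambda V'(Ak(y))\ge e^\lambda V'(Ay). \tag{10}$$

In particular $k(y)>y/A$. Write $y=e^{-x}$ and define:

$$\ell(x)=\log V'(e^{-x}),\qquad\bar\ell(x)=E\,\ell(x+\xi),\qquad d(x)=\log\frac y{k(y)}>0.$$

By (4), $\ell(x)\le\max\{x,0\}+\log\bar V$. Both $\ell$ and $\bar\ell$ are thus finite and nondecreasing. For $x\ge\hat x$, (10) and $\xi\ge-H$ imply:

$$\bar\ell(x+H)\ge\bar\ell(x)+\lambda. \tag{11}$$

Jensen's inequality, applied to the first inequality in (10), gives for $x\ge\hat x$:

$$0\le\bar\ell(x+d(x))-\bar\ell(x)\le2\log(1/\beta)+E\xi+\ell(x)-\bar\ell(x). \tag{12}$$

For $X\ge\hat x$ and either sign of $\xi$, monotonicity of $\ell$ yields:

$$\int_{\hat x}^X[\ell(x)-\ell(x+\xi)]\,dx=\int_{\hat x}^{\hat x+\xi}\ell-\int_X^{X+\xi}\ell\ \le\ \int_{\hat x}^{\hat x+\xi}\ell-\xi\,\ell(X).$$

The expectation of the right side is at most $C+|E\xi|X$. When (12) is integrated, this linear term cancels against the integral of $E\xi$, leaving:

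$$\int_{\hat x}^X[\bar\ell(x+d(x))-\bar\ell(x)]\,dx\le2X\log(1/\beta)+C. \tag{13}$$

*Step 2: High consumption rates are sparse.* Call $x\ge\hat x+H$ *bad* if $c(e^{-x})>\eta e^{-x}$. Since $c(\cdot)$ is nondecreasing, the consumption rate is then at least $\eta'$ throughout the window $[x-H,x]$, so $d\ge\eta'$ there. By (11), this window contributes to the integral in (13) at least:

$$\int_{x-H}^x[\bar\ell(z+\eta')-\bar\ell(z)]\,dz=\int_{x-H}^{x-H+\eta'}[\bar\ell(z+H)-\bar\ell(z)]\,dz\ge\eta'\lambda.$$

Cut $[\hat x+H,\infty)$ into consecutive half-open blocks of length $L$, and call a block *good* if it contains no bad point. Select one bad point in each of the other blocks. As $L\ge H$, no point lies in more than two of the corresponding windows. By (13), at most $\omega n+C$ of the first $n$ blocks fail to be good. There are thus infinitely many good blocks $[z_j,z_j+L)$, $j\ge1$, and:

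$$z_{j+1}\ge z_j+L,\qquad z_j\le\frac{jL}{1-\omega}+C. \tag{14}$$

*Step 3: A Lyapunov function.* Let $\mathcal P$ be the transition operator of the optimal chain $x_t=-\log y_t$. If $x_t\ge\hat x$, then $y_{t+1}\ge\beta R_{t+1}k(y_t)\ge(1-\eta)\theta_{t+1}y_t$. If $x_t$ lies in a good block, then $y_{t+1}\ge(1-\eta)^2R_{t+1}y_t$. Hence:

$$E[e^{qx_{t+1}}\mid x_t=x]\le\begin{cases}Me^{qx}&\text{if }x\ge\hat x,\\ e^{qx}&\text{if }x\text{ lies in a good block.}\end{cases} \tag{15}$$

Define:

$$\psi_j(x)=(\kappa e^{qL})^j\min\{e^{q(x-z_j)},e^{qL}\},\qquad\Psi=\sum_{j\ge1}\psi_j.$$

By (14) and $\kappa<1/2$, we have $\Psi(x)\le Ce^{qx}$. In particular $E\Psi(x_0)<\infty$.

Let $z_i\le x<z_{i+1}$. For $j\le i$ we have $\mathcal P\psi_j(x)\le\psi_j(x)$, because either $x$ lies in the $j$th good block and (15) applies, or $\psi_j$ attains its maximum at $x$. For $j>i$, (15) gives $\mathcal P\psi_j(x)\le M\psi_j(x)$. Moreover $\psi_j(x)\le\kappa^{j-i}\psi_i(x)$ for $j>i$, since:

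$$x-z_j+(j-i)L\le x-z_{i+1}+L\le\min\{x-z_i,L\}.$$

Summing over $j$, we find $\mathcal P\Psi(x)\le(1+2M\kappa)\Psi(x)=(2-\beta)\Psi(x)$.

For $x<z_1$, monotonicity of $\Psi$ and of the policy gives $\mathcal P\Psi(x)\le\mathcal P\Psi(z_1)$. Thus $\mathcal P\Psi\le(2-\beta)\Psi+C$ everywhere. As $\beta(2-\beta)<1$, it follows that $\sum_t\beta^tE\Psi(x_t)<\infty$.

Finally, for $z_i\le x<z_{i+1}$, (9) and (14) give:

$$\Psi(x)\ge(\kappa e^{qL})^i\ge e^{iL/(1-\omega)}\ge e^x/C.$$

Hence $1/y_t\le C(1+\Psi(x_t))$, and Proposition 1 applies. □

*Remark.* By Theorem 2(ii), the patience requirement in Theorem 3(ii) cannot be removed unless Condition 1 holds. We do not determine the smallest admissible $\beta_0$, nor whether the extra moment of $1/\theta$ is needed.

### 4.2 Technologies with an interior capital share

**Assumption 2.** *The technology $f$ is regular and:*

$$0<\liminf_{k\downarrow0}\frac{kf'(k)}{f(k)}\le\limsup_{k\downarrow0}\frac{kf'(k)}{f(k)}<1.$$

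Cobb-Douglas technologies, with full or partial depreciation, are of this kind.

**Theorem 4.** *Let $\beta\in(0,1)$ and let $f$ satisfy Assumption 2.*

*(i) A price system exists for every regular $u\in\mathcal U$ if and only if $E[1/\theta]<\infty$.*

*(ii) A price system exists for every regular $u\in\mathcal U_0$ if and only if $\sup_{x>0}P(\theta\le x)/x<\infty$.*

*When the respective condition fails, valuations generically fail to exist in $\mathcal U\times\{f\}$ or in $\mathcal U_0\times\{f\}$.*

*Proof.* We first bound savings from below, for any regular $u\in\mathcal U$. Since $V'(\theta f(k),s)\ge W'(f(k))$, (3) shows that $G(k)=kW'(k)$ satisfies:

$$G(k)\ge\beta E[\theta]\,\frac{kf'(k)}{f(k)}\,G(f(k)).$$

By Assumption 2 there are $\hat k,\nu,\rho\in(0,1)$ such that $f(k)\ge k^\nu$ and $G(k)\ge\rho G(f(k))$ for $k\le\hat k$. The iterates of $f$ starting at $k\in(0,1]$ enter $(\hat k,1]$ after at most $C(1+\log\log(e/k))$ steps, and $G\ge\hat kW'(1)>0$ on that interval. Thus $G(k)$ is bounded below by a multiple of a negative power of $\log(e/k)$.

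Fix $\lambda\in(\nu,1)$. It follows that $W'(k)\ge k^{-\nu/\lambda}/C$ on $(0,1]$. By (3) and (4), $k(y,s)\ge y^{\lambda/\nu}/C$ for $y\le1$, and therefore:

$$y_{t+1}\ge\theta_{t+1}y_t^\lambda/C. \tag{16}$$

If $E[1/\theta]<\infty$, (16) and Jensen's inequality give $E[1/y_{t+1}]\le C(E[1/y_t])^\lambda$. Then $E[1/y_t]$ is bounded, which proves sufficiency in (i).

Suppose next that $P(\theta\le x)\le Cx$ and $u\in\mathcal U_0$. Then $E[\theta^{-\lambda}]<\infty$, and the same argument bounds $E[y_t^{-\lambda}]$ uniformly in $t$. Using (16) again, $P(y_{t+1}\le x)\le CxE[y_t^{-\lambda}]$. Hence there is $b>0$ with $P(y_t\le x)\le x/b$ for all $t$ and $x$. Each $y_t$ thus stochastically dominates the uniform law on $[0,b]$. Since $V'$ is nonincreasing:

$$EV'(y_t)\le\frac1b\int_0^bV'(y)\,dy=\frac{V(b)}b.$$

So $\Pi<\infty$, which proves sufficiency in (ii).

For necessity, note that $c_0\le\theta_0$ in every feasible plan. Adding $\delta\min\{c/(2\max\{\theta(s),\eta\}),1\}$ to any $u\in\mathcal U$ therefore produces an economy with:

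$$\Delta\ge\Pi\ge\frac\delta2E\Big[\frac1{\max\{\theta,\eta\}}\Big].$$

Adding $\delta\min\{c/(2\eta),1\}$ to any $u\in\mathcal U_0$ produces one with $\Delta\ge\delta P(\theta\le\eta)/(2\eta)$. Both perturbations are bounded by $\delta$. When the respective condition fails, these lower bounds are unbounded in $\eta$, and Proposition 2 applies. □

### 4.3 Examples

**Example 1.** Let $f(k)=2k/(1+k)$. Let $s$ be uniform on $[0,1]$ with probability $\pi\in(0,1/2]$ and uniform on $[2,3]$ otherwise. Set $\theta=0.495$ on the first interval and $\theta=1$ on the second. A small capital stock loses about one percent with probability $\pi$, and otherwise nearly doubles.

By Theorem 1(iii), for every $\pi$ and every $\beta$ a generic $u\in\mathcal U$ admits no valuation. On the other hand $E[1/\theta]<2$, so by Theorem 3 all regular $u\in\mathcal U_0$ admit a price system once $\beta$ is close enough to one. If $0.495$ is replaced by $0.505$, Condition 1 holds, and prices exist for all regular $u\in\mathcal U$ and all $\beta$.

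**Example 2.** Let $\theta(s)=s$ on $Z=[0,1]$, with $P(\theta\le x)=x^b$ for some $b>0$. Condition 1 always fails. At any discount factor, price systems exist for:

- a Cobb-Douglas technology and all regular $u\in\mathcal U_0$, exactly when $b\ge1$;
- a Cobb-Douglas technology and all regular $u\in\mathcal U$, exactly when $b>1$;
- all regular economies with $f'(0)=\infty$ and $u\in\mathcal U_0$, exactly when $b>1$;
- all regular economies with $f'(0)=\infty$ and $u\in\mathcal U$, for no value of $b$.

*Remark.* Our necessity statements concern classes of economies. A particular economy may have prices although the condition for its class fails.

## 5 APPENDIX: Auxiliary results

### 5.1 Dynamic programming

For each $b\ge1$, $f$ maps $[0,b]$ into itself. The usual contraction argument (Stokey, Lucas and Prescott (1989), Chapter 9) therefore shows, for every economy, that (2) has a unique continuous solution on $[0,b]\times Z$. It is the value function, it is concave and nondecreasing in $y$, and it vanishes at $y=0$. The smallest maximizer in (2) is measurable and generates an optimal plan.

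Let the economy be regular. Since $V\ge u$, Fatou's lemma gives $W'(0)=\infty$. Together with $u'(0,s)=\infty$, this makes the unique maximizer interior for $y>0$. The concave function $V(\cdot,s)$ dominates the differentiable function $z\mapsto u(z-k(y,s),s)+W(k(y,s))$ near $y$, and agrees with it at $y$. It is therefore differentiable at $y$ with the same derivative, as in Benveniste and Scheinkman (1979).

Difference quotients of concave functions are monotone, so $W$ may be differentiated under the expectation. This and the first order condition give (3). Finally, $u'(c,s)=W'(k)$ with $c+k=y$, where $u'$ is strictly decreasing and $W'$ is nonincreasing. Hence neither $c$ nor $k$ can fall when $y$ rises.

### 5.2 Spaces of economies

**Lemma 3.** *(i) For $e\in[0,1]$, $J(e)$ is continuous in $(u,f)$.*

*(ii) Utilities with $u(c,s)\le Cc$ for some $C$ are dense in $\mathcal U$ and in $\mathcal U_0$. For each $a_0\in[0,A)$, technologies with $a_0<f'(0)<A$ are dense in $\mathcal T_A$.*

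*(iii) The regular utilities contain a dense $G_\delta$ subset of $\mathcal U$, and likewise of $\mathcal U_0$. The regular technologies with $f'(0)=A$ contain a dense $G_\delta$ subset of $\mathcal T_A$.*

*Proof.* (i) In defining $J(e)$ we may restrict attention to plans without waste, and describe them by their adapted saving rates in $[0,1]$. The set of these rates does not depend on $(u,f)$. Let $(u_n,f_n)\to(u,f)$. By induction and uniform continuity of $f$ on $[0,1]$, consumption at each fixed date converges uniformly over shocks and saving rates. Since $u_n\to u$ uniformly on $[0,2]\times Z$, and the discounted tails are uniformly small, the suprema converge.

(ii) By Dini's theorem, $\min\{Cc,u(c,s)\}$ tends to $u$ as $C\uparrow\infty$. Similarly $\min\{ak,(1-\varepsilon)f(k)+\varepsilon\}$, which belongs to $\mathcal T_A$ and has slope $a$ at zero, tends to $f$ as $a\uparrow A$ and $\varepsilon\downarrow0$.

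(iii) Consider the following countably many conditions on $u$, indexed by rationals $0\le b<b'$ and integers $n\ge1$:

1. $2u((b+b')/2,s)>u(b,s)+u(b',s)$ for all $s$.
2. For some $h\in(0,1/n)$, $2u(c,s)-u(c+h,s)-u(c-h,s)<h/n$ on $[1/n,n]\times Z$.
3. For some $c>0$, $u(c,s)>nc$ for all $s$.

Each defines an open set, by compactness. Together they imply strict concavity, equality of the one-sided derivatives on $(0,\infty)$, and $u'(0,s)=\infty$. The first and third hold after adding $\varepsilon\sqrt c$. The second holds after replacing $u$ by $\varepsilon^{-1}\int_{1-\varepsilon}^1u(zc,s)\,dz$, whose derivative in $c$ is jointly continuous for $c>0$. Each of the open sets is therefore dense.

For $f$, use the first two conditions, and replace the third by the conditions $f'(0)>a_0$ for rational $a_0\in[0,A)$. These are open, and they are dense by (ii). The second condition is dense by the same averaging, which preserves $\mathcal T_A$. The first is dense because $(1-\varepsilon)f(k)+\varepsilon\min\{A,1\}k/(1+k)$ is a strictly concave member of $\mathcal T_A$. Baire's theorem completes the proof. □
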